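\documentclass{article}
\usepackage{times}
\usepackage{natbib}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\cP{\mathcal{P}}
\def\cS{\mathcal{S}}
\def\cU{\mathcal{U}}
\def\cV{\mathcal{V}}
\def\cG{\mathcal{G}}
\def\cZ{\mathcal{Z}}
\def\osc{\mathrm{osc}}
\def\spn{\mathrm{span}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hol}[2]{|#1|_{C^{k,#2}}}
\newcommand{\sob}[2]{|#1|_{W^{m,#2}}}

\begin{document}

\title{A Smooth Orthogonal Wavelet Basis for Arbitrary Inputs\\ and Its Statistical Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct, over any $n$ points on the line and for any order $k\geq 1$, an orthonormal basis of $\R^n$ that behaves like a basis of Daubechies wavelets. The wavelets are compactly supported, with $k+1$ vanishing moments and $k+1$ controlled derivatives, and the forward and inverse transforms take $O(n)$ operations. With no condition on the spacing of the points, and up to a power of $\log n$, the basis turns H\"older and Sobolev smoothness into weighted $\ell_p$ norms of the coefficients, and it bounds the trend filtering penalty from both sides. We prove that no orthonormal basis can do all this without losing a power of $\log n$. As an application, one linear-time thresholding rule is nearly minimax over all of these smoothness classes, for each individual design.
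\end{abstract}

\section{Introduction}
\label{sec:intro}

Wavelets owe their place in statistics to a combination of four properties: they are orthonormal, local, smooth, and fast to apply; see \citet{daub}, \citet{dj98}. Orthonormality keeps white noise white, locality and smoothness turn function classes into simple bodies of coefficients, and the transform takes linear time. This combination has been tied to evenly spaced inputs. For arbitrary inputs, \citet{wst} showed that the falling factorial basis is spline-like and has a linear-time transform. They compared it with the wavelet transform, and raised the question of using it in the same way. The obstacle is that it is neither local nor close to orthogonal. In this paper, we show that all four properties can be had over any inputs, and we determine the price. The main findings are these.
\begin{itemize}
\item Over any $n$ inputs, and for any order, there is an exactly orthonormal basis of smooth, compactly supported wavelets whose transform takes $O(n)$ operations.
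\item This one basis diagonalizes the H\"older seminorms of every order between $k$ and $k+1$ and the Sobolev seminorms of order $k+1$, and it sandwiches the total variation of the $k$th derivative. The loss is a power of $\log n$, uniformly over the inputs.
\item Neither limitation in the last statement can be removed. For some inputs, every orthonormal basis loses a power of $\log n$. For others, every orthonormal basis that also covers a neighboring integer order loses a power of $n$.
\item Soft thresholding in this basis comes within a power of $\log n$ of the minimax risk of the design at hand, over all of the above classes at once.
\end{itemize}
Thus univariate regression over arbitrary inputs is, after a linear-time rotation, a sequence model of the classical kind.

We first fix notation. We are given an order $k\geq 1$, we write $m=k+1$, and the inputs are $0\leq x_1<\ldots<x_n\leq 1$ with $n\geq k+2$. Nothing else is assumed about them. We write $\#A$ for the number of inputs in a set $A$, and
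\[
\ip{f}{g}=\sum_{i=1}^n f(x_i)g(x_i),\qquad \|f\|_2^2=\ip{f}{f},
\]
identifying a function with its vector of evaluations when convenient. The polynomials of degree at most $k$ are denoted by $\cP$. The letters $c,C$ denote positive constants that depend only on $k$, and may change from line to line.

The smoothness of a vector $\theta\in\R^n$ is that of its smoothest interpolant. For $0<\alpha<1$ and $1\leq p<\infty$, define
\begin{equation}
\label{eq:seminorms}
\hol{\theta}{\alpha}=\inf_f\, [f^{(k)}]_\alpha,\qquad
\sob{\theta}{p}=\inf_f\, \|f^{(m)}\|_{L_p},
\end{equation}
where $[g]_\alpha=\sup_{x\neq x'}|g(x)-g(x')|/|x-x'|^\alpha$. The infima are over $f\in C^k$ with $f(x_i)=\theta_i$ for all $i$, and in the second case $f^{(k)}$ is absolutely continuous. It makes no difference whether the domain is $[0,1]$ or $\R$, since $f^{(k)}$ can be continued as a constant. Each seminorm vanishes exactly on $\cP$.

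These seminorms are closely related to the falling factorial basis. Let $D^{(k+1)}$ be the discrete difference operator of \citet{wst}, so that $D^{(k+1)}\theta/k!$ lists the last $n-m$ falling factorial coefficients of $\theta$. By the stability of B-splines \citep{deboor}, $\sob{\theta}{p}$ is within constant factors of the $\ell_p$ norm of the vector with entries $(x_{i+m}-x_i)^{1/p-1}(D^{(k+1)}\theta)_i$. In particular, $\sob{\theta}{1}$ is equivalent to the trend filtering penalty $\|D^{(k+1)}\theta\|_1$.

We say that an orthonormal basis $u_1,\ldots u_n$ {\it diagonalizes} a seminorm $|\cdot|$ in $\ell_p$ {\it with distortion} $\Delta$ if there are weights $a_i\geq 0$ such that
\begin{equation}
\label{eq:diag}
\big\|(a_i\ip{\theta}{u_i})_i\big\|_p\;\leq\;|\theta|\;\leq\;\Delta\,\big\|(a_i\ip{\theta}{u_i})_i\big\|_p
\quad\text{for all }\theta\in\R^n.
\end{equation}

The article proceeds as follows. Section \ref{sec:props} states the properties of the basis and the lower bounds. Section \ref{sec:constr} gives the construction, and Section \ref{sec:why} compares it with earlier bases. Section \ref{sec:thresh} treats thresholding, and Section \ref{sec:discuss} lists what remains open. The proofs are in the appendix.

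\section{Basic properties}
\label{sec:props}

\subsection{The basis and its fast transform}

Write $\osc(g;I)=\sup_I g-\inf_I g$. Here is our main result.

\begin{theorem}
\label{thm:main}
There is a constant $C$, depending only on $k$, such that the following holds with $K=C(\log n)^C$. Over any inputs, $\R^n$ has an orthonormal basis consisting of $k+1$ elements of $\cP$ and $n-k-1$ wavelets. Each wavelet $\psi$ is the evaluation of a function on $\R$, also written $\psi$, with a Lipschitz $k$th derivative. It has a level $j\geq 0$ and a scale $h_\psi=h_j$, where $h_{j+1}\leq h_j/2$. Moreover:
\begin{enumerate}
\item[(a)] Multiplication by the basis matrix and by its inverse can each be carried out with at most $Cn$ arithmetic operations and $Cn$ stored numbers.
\item[(b)] Each $\psi$ vanishes outside an interval $I_\psi$ of length $4h_\psi$. No point lies in $I_\psi$ for more than $K$ wavelets of the same level.
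\item[(c)] Let $\omega_\psi=h_\psi\|\psi^{(k+1)}\|_\infty$. Then for all $f\in C^k$,
\begin{equation}
\label{eq:key}
\omega_\psi\,|\ip{f}{\psi}|\leq K\cdot\osc(f^{(k)};I_\psi).
\end{equation}
\end{enumerate}
\end{theorem}

\noindent
{\it Remark 1.} Inequality \eqref{eq:key} expresses smoothness without reference to the spacing of the inputs. For smooth Daubechies wavelets on a grid, $\omega_\psi$ is of order $(nh_\psi)^{-1/2}h_\psi^{-k}$, and \eqref{eq:key} is the usual decay of the coefficients. In general $\omega_\psi$ reflects the local geometry of the inputs. Taking $f=\psi$ shows that \eqref{eq:key} could not hold with $K<1/4$. So each wavelet is nearly as smooth as its response to smooth functions allows.

\subsection{Diagonalizing smoothness}

\begin{theorem}
\label{thm:norms}
Over any inputs, the basis of Theorem \ref{thm:main} has the following properties.
\begin{enumerate}
\item[(a)] For each $0<\alpha<1$ it diagonalizes $\hol{\cdot}{\alpha}$ in $\ell_\infty$, with weights proportional to $\omega_\psi h_\psi^{-\alpha}$ and distortion at most $C_\alpha K^2$.
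\item[(b)] For each $1<p<\infty$ it diagonalizes $\sob{\cdot}{p}$ in $\ell_p$, with weights proportional to $\omega_\psi h_\psi^{1/p-1}$ and distortion at most $C_pK^2\log n$.
\item[(c)] Writing $\Psi_j$ for the wavelets of level $j$, we have for all $\theta\in\R^n$,
\begin{equation}
\label{eq:sandwich}
\frac{1}{K^2}\max_j\sum_{\psi\in\Psi_j}\omega_\psi|\ip{\theta}{\psi}|
\;\leq\;\sob{\theta}{1}\;\leq\;
4\sum_j\sum_{\psi\in\Psi_j}\omega_\psi|\ip{\theta}{\psi}|.
\end{equation}
\end{enumerate}
The polynomials receive weight zero, and $C_\alpha,C_p$ depend only on $\alpha,p$ respectively.
\end{theorem}

Part (c) is the analog of the Besov embeddings $B^{k+1}_{1,1}\subseteq\{f:\mathrm{TV}(f^{(k)})<\infty\}\subseteq B^{k+1}_{1,\infty}$, through which total variation classes are studied on a grid \citep{dj98}.

\subsection{The price of irregular inputs}

One might hope to remove the logarithms, or to cover all orders up to $k+1$ with one basis, as is possible on a grid. The next result rules out both, even for bases that are neither local nor fast.

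\begin{theorem}
\label{thm:lower}
Fix $0<\alpha<\beta<1$, and let $n$ be sufficiently large.
\begin{enumerate}
\item[(a)] There are $n$ inputs over which any orthonormal basis that diagonalizes both $\hol{\cdot}{\alpha}$ and $\hol{\cdot}{\beta}$ in $\ell_\infty$ with distortion $\Delta$ has
\[
\Delta\geq c\Big(\frac{\log n}{\log\log n}\Big)^{(\beta-\alpha)/2}.
\]
\item[(b)] There are $n$ inputs with the following property. If an orthonormal basis diagonalizes one of the seminorms in \eqref{eq:seminorms} with any distortion, and diagonalizes $|\cdot|_{C^{k-1,\alpha}}$ with distortion $\Delta$, then $\Delta\geq c\,n^{(1-\alpha)/(2k)}$.
\end{enumerate}
\end{theorem}

Together, Theorems \ref{thm:norms} and \ref{thm:lower} show that the best distortion attainable over all designs, for two H\"older exponents at once, is $(\log n)^{\Theta(1)}$. The inputs in part (a) form a row of clusters whose sizes decrease geometrically. Such a row can have only $O(\log n)$ clusters, and this observation is also the starting point of the construction.

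\section{Constructing the basis}
\label{sec:constr}

The plan is to cut the line into overlapping blocks, so that smooth functions in different blocks are exactly orthogonal over the inputs. The main difficulty is that least squares fitting by splines is unstable over general inputs. For example, if nearly all of the inputs to the right of a knot are very close to it, then the fitted jump at the knot can be enormous. So we let the inputs decide where knots are allowed.

\subsection{Sheltered parts}

Divide an interval into equal half-open parts. The {\it triple} of a part is its union with its two neighbors. Call a part with triple $U$ {\it sheltered} if there are $m$ parts to its left and $m$ to its right, called its {\it flanks}, such that each flank contains at least $\#U/6$ inputs, and the triples of these $2m+1$ parts are disjoint and lie in the interval.

\begin{lemma}
\label{lem:shelter}
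In any such division, all but $C\log n$ of the parts are sheltered.
\end{lemma}

Let $N$ be the smallest even integer above $C_0(\log n)^2$, where $C_0$ is large enough in terms of $k$. (The constants in the lemmas below do not depend on $C_0$.) Set
\[
a=m^2+7m,\qquad B=N^{a+3},\qquad h_j=2NB^{-j}.
\]
The {\it cells} of level $j\geq 0$ are the intervals $[ih_j,(i+1)h_j)$, $i\in\mathbb{Z}$. Each cell $Q$ has $B$ children at the next level, and neighbors $Q^-,Q^+$ on its left and right. We divide $Q$ into $N$ equal parts. The last part is denoted $J_Q$ and is reserved for a cut. The {\it good} parts of $Q$ are those that are sheltered within the interval formed by the first $N-1$ parts.

\subsection{Spread-out knots}

Define a set $F_Q\subseteq Q$ as follows. If $Q$ contains no input, then $F_Q$ is the union of its good parts. Otherwise, $F_Q$ is the union of $F_{Q'}$ over the children $Q'$ that lie in good parts of $Q$.

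\begin{lemma}
\label{lem:fat}
This recursion terminates. For every cell $Q$ we have $|F_Q|\geq|Q|/2$, and $|F_Q\cap A|\geq|A|/2$ for each good part $A$ of $Q$.
\end{lemma}

In place of a truncated power or falling factorial function with a knot in $Q$, we use
\begin{equation}
\label{eq:g}
g_Q(x)=\frac{1}{|F_Q|}\int_{F_Q}(x-t)_+^k\,dt .
\end{equation}
This function vanishes to the left of $F_Q$, and equals a polynomial $p_Q\in\cP$ on $J_Q$ and beyond. Its knots avoid the unsheltered parts at every scale where inputs are present, and yet $0\leq g_Q^{(m)}\leq 2\,k!/|Q|$.

\subsection{Orthogonal cuts}

Write $\|f\|_{r,h}=\max_{0\leq i\leq r}h^i\|f^{(i)}\|_\infty$. The next lemma splits every polynomial smoothly into a left and a right piece, with all left pieces orthogonal to all right pieces. Part (c) says that, over the inputs, the split is close to a sharp one.

\begin{lemma}
\label{lem:cut}
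Let $Q$ be a cell of length $h$, and $J=J_Q$. There are a point $t_Q\in J$ and linear maps $L_Q,R_Q$ from $\cP$ into $\cP+\spn\{g_{Q'}:Q'\text{ a child of }Q\}$ such that, for all $q,q'\in\cP$:
\begin{enumerate}
\item[(a)] $L_Qq+R_Qq=q$, with $R_Qq=0$ to the left of $J$ and $L_Qq=0$ to the right of $J$. Also, $h^m\|(L_Qq)^{(m)}\|_\infty\leq CN^C\sup_J|q|$.
\item[(b)] $\ip{L_Qq}{R_Qq'}=0$.
\item[(c)] There are linear maps $y_Q^-,y_Q^+$, taking bounded functions $u$ on $J$ to $C^k$ functions supported in $J\cap\{x<t_Q\}$ and $J\cap\{x\geq t_Q\}$ respectively, with
\[
\ip{u}{L_Qq-q\cdot 1\{x<t_Q\}}=\ip{y_Q^\pm(u)}{q},\qquad
\|y_Q^\pm(u)\|_{k,h}\leq CN^{4k-a}\sup_J|u|.
\]
\end{enumerate}
\end{lemma}

\subsection{Blocks and their stability}

Let $\cS_Q=\cP+\spn\{g_Q\}$. An element $s=q+\gamma g_Q$ equals $q$ on $J_{Q^-}$, and equals $\tilde q=q+\gamma p_Q$ on $J_Q$. We cut it off at both ends by setting
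\begin{equation}
\label{eq:E}
E_Qs=s-L_{Q^-}q-R_Q\tilde q .
\end{equation}
This function equals $R_{Q^-}q$ on $J_{Q^-}$, equals $s$ on $Q\setminus J_Q$, equals $L_Q\tilde q$ on $J_Q$, and is zero elsewhere. The {\it block} $\cU_Q\subseteq\R^n$ is the space of evaluations of $E_Qs$, $s\in\cS_Q$. Its dimension is at most $m+1$. Let $\cV_j$ be the sum of the blocks of level $j$.

\begin{lemma}
\label{lem:nested}
The blocks of each level are mutually orthogonal. Further, $\cV_0=\cP$, $\cV_j\subseteq\cV_{j+1}$ for all $j$, and $\cV_j=\R^n$ for large $j$.
\end{lemma}

To keep track of \eqref{eq:key}, we use two norms on $\R^n$ at each scale $h$,
\[
\|v\|_+=\inf\{\|f\|_{m,h}:f\text{ interpolates }v\},\qquad
\|v\|_-=\sup\{|\ip{f}{v}|:f\in C^k,\ \|f\|_{k,h}\leq 1\}.
\]
Call a unit vector $v$ {\it regular} at scale $h$ if $\|v\|_+\|v\|_-\leq CN^C$. As usual the constant may grow from one statement to the next, but it does so only a bounded number of times. Regularity at scales $h_j$ and $h_{j+1}$ are equivalent, since $B$ is a fixed power of $N$. The next lemma is the central step.

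\begin{lemma}
\label{lem:stable}
Each block of level $j$ has an orthonormal basis that is regular at scale $h_j$.
\end{lemma}

\subsection{From blocks to wavelets}

Fix the block bases of Lemma \ref{lem:stable}. It remains to complete the basis of $\cV_j$ to one of $\cV_{j+1}$, without losing locality, regularity, or speed.

\begin{lemma}
\label{lem:complete}
The space $\cV_{j+1}\ominus\cV_j$ has an orthonormal basis $\Psi_j$ that is regular at scale $h_j$. Its elements can be assigned to the cells $Q$ of level $j$, at most $(m+1)B$ to a cell, so that each is supported in $Q^-\cup Q\cup Q^+\cup Q^{++}$, at distance at least $h_j/4$ from the ends of this interval.

The change of coordinates from the block bases of level $j+1$ to those of level $j$ together with $\Psi_j$ is, up to signs and order, a product of reflections. Each reflection involves only basis vectors supported in three consecutive cells of level $j$, and each coordinate is involved in at most $4(m+1)$ reflections.
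\end{lemma}

The basis in Theorem \ref{thm:main} consists of an orthonormal basis of $\cP$ and the sets $\Psi_0,\Psi_1,\ldots$. The number of levels is not bounded in terms of $n$, so it matters that the constants in Lemmas \ref{lem:stable} and \ref{lem:complete} do not accumulate from level to level.

\section{Why not use an existing basis?}
\label{sec:why}

The closest earlier construction is the discrete multiwavelet basis of \citet{abcr}, which was extended to general measures by \citet{rsw}, and to scattered data, under the name samplets, by \citet{samplets}; see also \citet{gmq}. These bases are orthonormal, local, and fast, and have vanishing moments. But they are discontinuous. Even on a grid, projecting a smooth function onto the coarsest two-piece polynomials generally creates a jump, so their distortion for $\hol{\cdot}{\alpha}$ is at least of order $n^{k+\alpha}$. Their coefficients decay for smooth signals, but this decay does not imply smoothness. Smoothing such functions directly gives frames that are no longer orthogonal \citep{sawyer}.

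Other constructions keep smoothness and give up something else. Lifting \citep{sweldens,dgss,dss} gives fast, local, biorthogonal transforms, whose conditioning over irregular inputs is a known difficulty \citep{vjb}. Interpolating onto a grid \citep{ks} correlates the noise, and warping the axis \citep{kp} changes the meaning of smoothness. The basis of \citet{dr} is orthonormal and diagonalizes the Sobolev seminorm with $p=2$ exactly, but it is dense and not local. The wavelets of \citet{dgh} and \citet{abgh} are orthonormal for Lebesgue measure, and not over a given sample. Those of \citet{ah} allow any doubling measure, but have H\"older exponent below one and unbounded support, and counting measure on arbitrary inputs is not uniformly doubling.

We borrow several ideas. Placing an orthogonal multiresolution between nested spline-like spaces, and correcting the overlap of neighbors with finer bumps, is the intertwining method of \citet{dgh}. Smooth orthogonal splittings of the line go back to \citet{cm}, and completing a wavelet basis by reflections is standard; see \citet{lls}. The representation of a least squares fit as an average of interpolants is due to Jacobi. What we add is the choice of knots and cuts from sheltered parts, and the proof that this makes every step stable over all inputs.

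\section{Thresholding for arbitrary inputs}
\label{sec:thresh}

Suppose that we observe
\[
y_i=\theta_i+\epsilon_i,\quad i=1,\ldots n,
\]
where $\theta_i=f_0(x_i)$ and the errors are i.i.d.\ $N(0,\sigma^2)$ with $\sigma$ known. Let $\hat\theta$ be the estimate that transforms $y$ into the basis of Theorem \ref{thm:main}, keeps the polynomial coefficients, soft thresholds the others at $\sigma\sqrt{2\log n}$, and transforms back. This takes $O(n)$ operations. For a set $\Theta\subseteq\R^n$, let
\[
R^*(\Theta)=\inf_{\tilde\theta}\,\sup_{\theta\in\Theta}\,\E\|\tilde\theta-\theta\|_2^2
\]
be the minimax risk over the given inputs.

\begin{theorem}
\label{thm:thresh}
Let $\Theta=\{\theta:|\theta|\leq r\}$, where $r>0$ and $|\cdot|$ is any of the seminorms in \eqref{eq:seminorms}, including the total variation case $p=1$. Then over any inputs,
\[
\sup_{\theta\in\Theta}\,\E\|\hat\theta-\theta\|_2^2\leq C'(\log n)^C\cdot R^*(\Theta),
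\]
where $C'$ depends only on $k$ and on $\alpha$ or $p$. Moreover, with probability at least $1-(\pi\log n)^{-1/2}$, we have $|\hat\theta|\leq C'(\log n)^C|\theta|$ simultaneously for all $0<\alpha<1$ and $1<p<\infty$.
\end{theorem}

\noindent
{\it Remark 2.} The estimate does not depend on $r$, $\alpha$, or $p$. The benchmark is the risk of the particular design, which can be far below that of a grid, for example when the inputs are clustered. In comparison, \citet{wst} show that suitably tuned trend filtering attains the grid rate, with no logarithmic loss, when the largest gap is $O(\log n/n)$.

\smallskip
\noindent
{\it Remark 3.} The second statement says that the estimate is almost as smooth as the truth. On a grid this is the theorem of \citet{donoho95}, and it is a property that the discontinuous bases of Section \ref{sec:why} lack. Given Theorem \ref{thm:norms}, the proof follows the arguments of \citet{donoho93,donoho95}, with an extra step for total variation.

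\section{Discussion}
\label{sec:discuss}

We have shown that smooth, local, orthonormal wavelets with a linear-time transform exist over any inputs, and that the cost of irregular sampling is a power of $\log n$. Several questions remain. Our exponent is large, and far from that in Theorem \ref{thm:lower}, so the construction as it stands is not a practical algorithm. The operation count refers to applying the transform after it has been built for the given inputs, and we have not bounded the cost of building it. Lastly, the lower bound concerns the H\"older scale. We do not know whether a basis tailored to total variation alone can avoid the logarithms.

\appendix
\section{Proofs and technical details}

We use the following facts about B-splines \citep{cs}. For $Z=\{z_0<\ldots<z_m\}$, let $f[Z]$ be the divided difference of $f$, let $d(Z)=z_m-z_0$, and let $M_Z$ be the B-spline of degree $k$ with knots $Z$ and integral one. Then $f[Z]=\int M_Zf^{(m)}/m!$, and $0\leq M_Z\leq m/d(Z)$. Since $M_Z$ gives the volumes of parallel sections of a simplex, $M_Z^{1/k}$ is concave on $[z_0,z_m]$ by Brunn's theorem. As $\max M_Z\geq 1/d(Z)$, it follows that
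\begin{equation}
\label{eq:bspline}
M_Z(t)\geq \rho^k/d(Z)^{k+1}\quad\text{for }z_0+\rho\leq t\leq z_m-\rho .
\end{equation}
For a finite set $Z$, we write $V(Z)$ for the product of its pairwise distances, with empty products equal to one.

\subsection{Proof of Lemma \ref{lem:shelter} (sheltered parts)}

Discard the first two and last two parts. For each remaining part $i$, let $w_i$ be the largest number of inputs in any one part of its triple. Sort the parts into the classes $\{w_i=0\}$ and $\{2^s\leq w_i<2^{s+1}\}$, $s\geq 0$. At most $2+\log_2n$ classes are nonempty.

Suppose that $i$ has at least $5m$ members of its class on each side. Take the 5th, 10th, \ldots, $5m$th of these on each side, and select the fullest part in the triple of each. Every selected part has at least $w_i/2\geq\#U/6$ inputs, where $U$ is the triple of $i$. The selected indices differ from each other and from $i$ by at least 3, and none is the first or last part. So $i$ is sheltered. Hence at most $4+10m(2+\log_2n)$ parts are not sheltered.

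\subsection{Proof of Lemma \ref{lem:fat} (spread-out knots)}

If $Q$ contains exactly one input, then no good part contains it, as the flanks would have to contain inputs too. All cells of a fine enough level contain at most one input, so the recursion terminates.

By Lemma \ref{lem:shelter}, each cell visited by the recursion discards at most a fraction $C\log n/N$ of its length. The cells visited $s\geq 1$ levels below $Q$ are children of cells that contain inputs, so their total length is at most $|Q|\min\{1,nB^{1-s}\}$. Summing over $s$ gives $|Q\setminus F_Q|\leq C(\log n)^2|Q|/N\leq|Q|/2$ for large $C_0$. The second claim is trivial when $Q$ contains no input, and otherwise follows by applying the first to the children in $A$.

\subsection{Proof of Lemma \ref{lem:cut} (orthogonal cuts)}
\label{app:cut}

Rescale so that $h=1$, and write $\|q\|_J=\sup_J|q|$. Divide $J$ into $N$ parts of length $\ell=N^{-2}$. By Lemma \ref{lem:shelter}, one of them, $A$, is sheltered within $J$. Let $w$ be the smallest number of inputs in any of its flanks. Divide $A$ into $N^a$ equal pieces, and let $A'$ be one with the fewest inputs. Then $A'$ consists of $N$ children of $Q$, and
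\begin{equation}
\label{eq:light}
\#A'\leq 6N^{-a}w .
\end{equation}
Let $t_Q$ be the left endpoint of $A'$.

{\it A blend.} Choose children $Q_1,\ldots Q_m$ in $A'$ at mutual distances at least $|A'|/(4m)$. Rescale $A'$ to $[0,1)$. By multilinearity, the determinant of the coefficients of $p_{Q_1},\ldots p_{Q_m}$ is a nonzero constant times the average of $V(\{t_1,\ldots t_m\})$ over $t_i\in F_{Q_i}$, and so is bounded away from zero. Hence, in the original scale, each $q\in\cP$ can be written uniquely as $\sum_i\alpha_ip_{Q_i}$, with $|\alpha_i|\leq C|A'|^{-k}\|q\|_J$. Put
\[
R_0q=\sum_i\alpha_ig_{Q_i},\qquad L_0q=q-R_0q .
\]
Then $R_0q=0$ to the left of $A'$, $L_0q=0$ to the right of $A'$, and both are at most $C\|q\|_J$ in absolute value on $A'$. If $\#A'=0$, then the lemma holds with these maps and $y_Q^\pm=0$. Assume from now on that $\#A'>0$, so that $w>0$.

{\it Bumps.} Given a flank, choose children $Q'_0,\ldots Q'_m$, evenly spaced up to rounding, the first and last of which contain the points at distance $\ell/2$ to the left and right of the flank. For $T=\{t_0<\ldots<t_m\}$, the function $V(T)M_T(x)$ is a constant multiple of the determinant with rows $(1,t_i,\ldots t_i^k,(x-t_i)_+^k)$. Average it over independent $t_i$, uniform on $F_{Q_i'}$. The result is a linear combination of $g_{Q_0'},\ldots g_{Q_m'}$ that is nonnegative and supported within $3\ell/4$ of the flank. Rescaling the flank to unit length and using \eqref{eq:bspline}, we see that a multiple $b$ of it satisfies $b\geq 1$ on the flank and $\|b\|_{k,\ell}\leq C$. It also satisfies $\|b^{(m)}\|_\infty\leq CN^C$.

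Divide each such $b$ by $\ip{b}{1}\geq w$. For the $m$ right flanks, this gives functions $b_1,\ldots b_m\geq 0$, whose supports lie in $J$ to the right of $A'$ and are at least $\ell/2$ apart, with
\begin{equation}
\label{eq:bumps}
\ip{b_i}{1}=1,\qquad \|b_i\|_2^2\leq C/w,\qquad \|b_i\|_{k,1}\leq CN^{2k}/w .
\end{equation}
Let $q_1,\ldots q_m$ be the monomials rescaled to $J$, and let $H_{il}=\ip{b_i}{q_l}$. For any $q\in\cP$, the average $\ip{b_i}{q}$ is a value of $q$ on the support interval of $b_i$. Lagrange interpolation therefore gives $\|q\|_J\leq CN^k\max_i|\ip{b_i}{q}|$, that is, $\|H^{-1}\|\leq CN^k$. The same statements hold for the left flanks, whose bumps lie to the left of $A'$.

{\it Exact orthogonality.} Given an $m\times m$ matrix $G$, define
\[
L_Qq_l=L_0q_l+\sum_iG_{il}b_i,\qquad R_Qq_l=R_0q_l-\sum_iG_{il}b_i,
\]
using the right bumps. On their supports $L_0q=0$ and $R_0q=q$. Thus (b) is equivalent to
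\[
\Gamma+G^TH-G^TDG=0,
\]
where $\Gamma_{ll'}=\ip{L_0q_l}{R_0q_{l'}}$ and $D=\mathrm{diag}(\|b_i\|_2^2)$. Only inputs in $A'$ contribute to $\Gamma$, so $\|\Gamma\|\leq CN^{-a}w$ by \eqref{eq:light}. Hence $\|\Gamma\|\|D\|\|H^{-1}\|^2\leq CN^{2k-a}\leq 1/4$. It follows that the map $G\mapsto[(G^TDG-\Gamma)H^{-1}]^T$ sends the ball of radius $2\|\Gamma\|\|H^{-1}\|$ into itself. By Brouwer's theorem it has a fixed point, which solves the equation and has $\|G\|\leq CN^{k-a}w$. This proves (b), and (a) follows from the bounds on $\alpha_i$, $G$, and $b_i$.

{\it Comparison with the sharp cut.} The function $e(q)=L_Qq-q\cdot1\{x<t_Q\}$ consists of the blend on $A'$ and the bumps. So $\sum_i|e(q)(x_i)|\leq CN^{k-a}w\|q\|_J$. Let $y_Q^+(u)=\sum_id_ib_i$, where $d$ solves $H^Td=(\ip{u}{e(q_l)})_l$. Then $\|d\|\leq CN^{2k-a}w\sup_J|u|$, and \eqref{eq:bumps} gives (c). The map $y_Q^-$ is defined in the same way from the left bumps.

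\subsection{Proof of Lemma \ref{lem:nested} (nested spaces)}

Functions from two distinct blocks of one level can overlap only on some $J_Q$, where they have the forms $L_Qq$ and $R_Qq'$. The product of the latter two functions vanishes outside $J_Q$, so Lemma \ref{lem:cut}(b) gives orthogonality.

Let $s$ be a finite linear combination of polynomials in $\cP$ and functions $g_Q$ of level $j$. On $J_{Q^-}\cup Q$, it agrees with some $s_Q\in\cS_Q$. Since $L_Qq+R_Qq=q$, we have $\sum_QE_Qs_Q=s$ pointwise. Thus $\cV_j$ contains $\cP$ and every $g_Q$ of level $j$.

By \eqref{eq:E} and Lemma \ref{lem:cut}, the inclusion $\cV_j\subseteq\cV_{j+1}$ now follows once we show that each $g_Q$ agrees at the inputs with a combination of the $g_{Q'}$ of its children. If $Q$ contains an input, then $g_Q$ is a convex combination of these by definition. If not, write $p_Q=\sum_i\alpha_ip_{Q_i}$ for $m$ separated children, as in Section \ref{app:cut}. Then $g_Q=\sum_i\alpha_ig_{Q_i}$ outside $Q$.

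At level zero, all inputs lie in the first part of the cell $[0,2N)$. This part is not good, so $g_Q$ vanishes on it, and $\cV_0=\cP$. For large $j$, each block is supported on at most one input. The sum of the blocks contains the constants, so it is $\R^n$.

\subsection{Proof of Lemma \ref{lem:stable} (stability of the blocks)}

Rescale so that $Q=[0,1)$, and write $g=g_Q$, $E=E_Q$, and $\|f\|=\|f\|_{k,1}$. For $s\in\cS_Q$, let $|s|$ be the Euclidean norm of its coefficients in the basis $1,x,\ldots x^k,g$. Call $[t_{Q^-},t_Q)$ the {\it core}, and let $\ip{\cdot}{\cdot}_0$ be the inner product over the inputs in it. The core has length at most 2, and contains the first $N-1$ parts of $Q$.

{\it Step 1: polynomial fitting on the core.} By Newton's formula, the interpolant of $f$ of least degree at $m$ or fewer points of the core has coefficients at most $C\|f\|$, however the points are spaced. If the core has fewer than $m$ inputs, let $\Pi_0f$ be this interpolant at all of them. Otherwise let $\Pi_0f$ be the least squares fit from $\cP$. By Cramer's rule and the Cauchy-Binet formula, this fit is a convex combination of the interpolants at sets $Z$ of $m$ inputs, with weights proportional to $V(Z)^2$. In both cases $|\Pi_0f|\leq C\|f\|$.

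{\it Step 2: adding the knot.} Let $r=g-\Pi_0g$. Define $\Pi f=\Pi_0f+\gamma(f)r$, where $\gamma(f)=\ip{f}{r}_0/\ip{r}{r}_0$, and $\gamma(f)=0$ if the denominator vanishes. Then $\Pi$ is linear, and $\ip{f-\Pi f}{s}_0=0$ for all $s\in\cS_Q$. We claim that
\begin{equation}
\label{eq:core}
|\Pi f|\leq CN^{m^2+3m+1}\|f\| .
\end{equation}
Since $|r|\leq C$ by Step 1, it suffices to bound $\gamma(f)$ when $\ip{r}{r}_0>0$. The matrix of inner products between $(1,\ldots x^k,g)$ and $(1,\ldots x^k,f)$ has determinant equal to $\ip{f}{r}_0$ times the Gram determinant of $1,\ldots x^k$. So by Cauchy-Binet,
\begin{equation}
\label{eq:ratio}
\gamma(f)=\frac{\sum_ZV(Z)^2\,g[Z]\,f[Z]}{\sum_ZV(Z)^2\,g[Z]^2},
\end{equation}
where $Z$ runs over the sets of $m+1$ inputs in the core. Here $|f[Z]|\leq C\|f\|/d(Z)$, as $d(Z)f[Z]$ is a difference of two divided differences of order $k$. Also, $g[Z]$ is $1/m$ times the average of $M_Z$ over $F_Q$. Hence $0\leq g[Z]\leq 1/d(Z)$, and $g[Z]=0$ unless the convex hull of $Z$ meets a good part.

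Fix a good part $A$, with triple $U$. Call $Z$ {\it wide} if it has points on both sides of $U$. By \eqref{eq:bspline} and Lemma \ref{lem:fat}, a wide $Z$ has $g[Z]\geq cN^{-m}$. We will show that
\begin{equation}
\label{eq:wide}
\sum_{Z:\ \text{hull meets }A}\frac{V(Z)^2}{d(Z)^2}\leq CN^{m(m+1)}\sum_{Z\text{ wide}}V(Z)^2 .
\end{equation}
The right side is at most $CN^{m(m+1)+2m}$ times the denominator in \eqref{eq:ratio}. Summing over the at most $N$ good parts then proves \eqref{eq:core}.

Wide sets have $d(Z)\geq 1/N$, so their contribution to the left side of \eqref{eq:wide} is as claimed. Suppose that $Z$ is not wide and its hull meets $A$. Then $Y=Z\setminus U$ is empty or lies on one side of $U$, and an endpoint of $Z$ lies in $U$. Therefore $d(Z)$ is one of the factors of $V(Z)/V(Y)$, and $V(Z)/d(Z)\leq CV(Y)$. With $t=m+1-|Y|\geq 1$, the sets $Z$ that share a given $Y$ thus contribute at most
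\[
C(\#U)^t\,V(Y)^2 .
\]
Now choose $t$ flanks of $A$. If $Y$ is nonempty, take them all on the side opposite to $Y$, and otherwise use both sides. Adding to $Y$ one input from each chosen flank gives a wide set $Z'$ with $V(Z')^2\geq N^{-m(m+1)}V(Y)^2$. There are at least $(\#U/6)^t$ such sets. Each $Z'$ arises from at most $2^{m+1}$ sets $Y$, because $Y\subseteq Z'$. Summing over $Y$ proves \eqref{eq:wide}.

{\it Step 3: restoring the smooth cuts.} Let $y=y_Q^--y_{Q^-}^+$. By the description of $E$ after \eqref{eq:E} and Lemma \ref{lem:cut}(c),
\[
\ip{u}{Es'}=\ip{u+y(u)}{s'}_0\quad\text{for all continuous }u\text{ and all }s'\in\cS_Q .
\]
By \eqref{eq:core} and the choice of $a$, the map $s\mapsto\Pi y(s)$ on $\cS_Q$ has norm at most $CN^{m^2+3m+1+4k-a}=CN^{-3}\leq 1/2$. Hence the equation
\[
s=\Pi\big(f-y(s-f)\big)
\]
has a solution $s=s(f)$ in $\cS_Q$, with $|s(f)|\leq CN^C\|f\|$. By the previous display, it satisfies $\ip{s-f}{Es'}=0$ for all $s'$. We also have $\ip{s-Es}{Es'}=0$, by \eqref{eq:E} and Lemma \ref{lem:cut}(b). Thus $Es(f)$ is the orthogonal projection of $f$ onto $\cU_Q$.

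{\it Step 4: the basis.} View $E$ as a map from $(\cS_Q,|\cdot|)$ to $\R^n$. Its left singular vectors with positive singular values form an orthonormal basis of $\cU_Q$. Let $v$ be one of them, with singular value $\tau$. Then $v=Es/\tau$ for some $s$ with $|s|=1$. The function $Es$ is supported in an interval of length 2, and its $m$th derivative is at most $CN^C$. So $\|v\|_+\leq CN^C/\tau$. On the other hand,
\[
|\ip{f}{v}|=|\ip{Es(f)}{v}|\leq\tau|s(f)|\leq CN^C\tau\|f\| ,
\]
so $\|v\|_-\leq CN^C\tau$. Hence $v$ is regular.

\subsection{Proof of Lemma \ref{lem:complete} (completing the basis)}

We work at scale $h_j$. Call a linear map {\it tame} if its operator norms for $\|\cdot\|_+$ and $\|\cdot\|_-$ are both at most $CN^C$. We use three observations.
\begin{enumerate}
\item[(i)] Since $|\ip{v}{e}|\leq\|v\|_+\|e\|_-$ for all $v,e$, the projection $ee^T$ onto a regular vector $e$ is tame. So is the reflection $I-2ee^T$.
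\item[(ii)] If $T$ is tame, $v$ is regular, and $\|Tv\|_2\geq 1/2$, then $Tv/\|Tv\|_2$ is regular.
\item[(iii)] If $v,e$ are regular and $\ip{v}{e}\geq cN^{-C}$, then the reflection along $v+e$ is tame. Indeed, $v+e=(I+ee^T/\ip{v}{e})v$, so (i) and (ii) apply. This reflection sends $v$ to $-e$, and fixes all vectors orthogonal to both.
\end{enumerate}
For a cell $Q$ of level $j$, let the {\it group} $\cG_Q$ be the sum of the blocks of level $j+1$ whose cells lie between the midpoints of $Q$ and $Q^+$. It has a regular orthonormal basis of at most $(m+1)B$ vectors, so the projection $P_Q$ onto it is tame. The space $\cV_{j+1}$ is the orthogonal sum of the groups. By Lemma \ref{lem:nested} and a comparison of supports, $\cU_Q\subseteq\cG_{Q^-}\oplus\cG_Q$. Put
\[
\cZ_Q=P_{Q^-}\cU_Q\oplus P_Q\cU_Q .
\]
This space contains $\cU_Q$ and is invariant under both projections. The spaces $\cZ_Q$ are mutually orthogonal, because $\ip{P_Qu}{P_Qu'}=\ip{u}{u'}=0$ for $u\in\cU_Q$ and $u'\in\cU_{Q^+}$.

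{\it First layer.} We move the basis vectors of $\cU_Q$, one at a time, into one of the two groups, by tame reflections along vectors in $\cZ_Q$. Suppose that the first $t-1$ have been sent to $e_1,\ldots e_{t-1}$, each lying in $\cG_{Q^-}$ or $\cG_Q$. Let $v\in\cZ_Q$ be the current image of the next one. One of $P_{Q^-}v$ and $P_Qv$ has norm at least $1/\sqrt2$; let $e$ be its normalization. Then $v$ and $e$ are regular, lie in $\cZ_Q$, and are orthogonal to $e_1,\ldots e_{t-1}$. By (iii), a tame reflection sends $v$ to $e_t=-e$ and fixes the earlier vectors.

Let $\Omega_Q$ be the product of these at most $m+1$ reflections. It is the identity on $\cZ_Q^\perp$, so the maps $\Omega_Q$ commute. Their product $\Omega$ preserves $\cV_{j+1}$. It sends the block bases of level $j$ to regular orthonormal vectors, each lying in a single group, with at most $2(m+1)$ in any group.

{\it Second layer.} Within a group, take these vectors one at a time, starting from the given basis of the group. The current vector $e$ has inner product at least $((m+1)B)^{-1/2}$ with $v$ or $-v$, for some element $v$ of the current basis that has not yet been matched. By (iii), a tame reflection turns $v$ into $\pm e$ and fixes the matched elements. After at most $2(m+1)$ reflections, we have a regular orthonormal basis of the group that contains all the required vectors up to sign.

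Let $\Psi_j$ consist of $\Omega^{-1}u$, where $u$ runs over the unmatched elements of all these bases. This is an orthonormal basis of $\cV_{j+1}\ominus\cV_j$. For $u\in\cG_Q$, we have $\Omega^{-1}u=\Omega_Q^{-1}\Omega_{Q^+}^{-1}u$. This vector is regular and lies in $\cG_{Q^-}\oplus\cG_Q\oplus\cG_{Q^+}$, which gives the claim on supports. To change coordinates, apply $\Omega$ and then the second layer reflections in reverse order. Each reflection involves at most two adjacent groups, and each group is involved in at most $4(m+1)$ reflections.

\subsection{Proof of Theorem \ref{thm:main} (the basis and its transform)}
\label{app:main}

By Lemmas \ref{lem:nested} and \ref{lem:complete}, we have an orthonormal basis of $\R^n$. Take $\psi\in\Psi_j$, let $h=h_j$, and let $I_\psi$ be its interval of four cells. Choose a smooth cutoff $\chi$, supported in $I_\psi$ and equal to one at distance at least $h/4$ from its ends, with $\|\chi\|_{m,h}\leq C$. Multiplying a nearly optimal interpolant of $\psi$ by $\chi$ gives an interpolant supported in $I_\psi$, with $\omega_\psi\leq Ch^{-k}\|\psi\|_+$.

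Given $f\in C^k$, let $q$ be its Taylor polynomial of degree $k$ at a point of $I_\psi$. Since $\psi$ is orthogonal to $\cP$,
\[
|\ip{f}{\psi}|=|\ip{(f-q)\chi}{\psi}|\leq Ch^k\,\osc(f^{(k)};I_\psi)\,\|\psi\|_- .
\]
Regularity now gives (c). Each point lies in at most $4(m+1)B$ intervals of one level, which gives (b).

For (a), the transform applies the coordinate changes of Lemma \ref{lem:complete} from fine to coarse. It starts at a level whose block bases consist of signed coordinate vectors. A {\it clump} of level $j$ is a maximal set of consecutive inputs with gaps at most $10h_j$. The $j$th coordinate change acts separately on the clumps of level $j$. Its cost on a clump $Y$ is at most $C$ times the number of cells of level $j+1$ that meet $Y$. Call $Y$ {\it small} at level $j$ if its diameter is at most $h_{j+1}$, and {\it large} otherwise.

The levels at which a given set is a small clump are consecutive. The corresponding coordinate changes act on at most $C$ coordinates in total, so we merge them into one orthogonal matrix of bounded size. Any two clumps are nested or disjoint, so fewer than $2n$ sets occur as clumps. The small clumps therefore cost $Cn$.

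For the large clumps, choose nested sets $X_{-1}\subseteq X_0\subseteq\ldots$, where $X_j$ is a maximal subset of the inputs with spacing at least $h_j$, and $h_{-1}=Bh_0$. The cost of $Y$ at level $j$ is at most $C|X_{j+2}\cap Y|$. Suppose that $Y$ is large and $z\in X_{j-1}\cap Y$. Then $Y$ has a point whose distance from $z$ lies in $(h_{j+1}/2,\,h_{j+1}/2+10h_j]$. Hence it has a point $z'\in X_{j+2}$ with $0<|z'-z|\leq 11h_j$. Since $B>22$, we have $z'\notin X_{j-1}$, and distinct points $z$ give distinct points $z'$. Thus
\[
|X_{j+2}\cap Y|\leq 2\,|(X_{j+2}\setminus X_{j-1})\cap Y| .
\]
Each input belongs to $X_{j+2}\setminus X_{j-1}$ for at most three values of $j$, so the large clumps also cost $Cn$. The storage bound follows from the same count, and the inverse transform applies the transposes in reverse order.

\subsection{Proof of Theorem \ref{thm:norms} (diagonalizing smoothness)}

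Let $c_\psi=\ip{\theta}{\psi}$. The upper bounds on the seminorms use the interpolant $f_\theta=q+\sum_jf_j$, where $q$ is the projection of $\theta$ onto $\cP$ and $f_j=\sum_{\psi\in\Psi_j}c_\psi\psi$. Note that $\|\psi^{(m)}\|_\infty=\omega_\psi/h_\psi$ and $\|\psi^{(k)}\|_\infty\leq 4\omega_\psi$.

{\it Part (a).} Let $t=\max_\psi\omega_\psi h_\psi^{-\alpha}|c_\psi|$. By \eqref{eq:key}, $t\leq 4K\hol{\theta}{\alpha}$. Conversely, $\|f_j^{(k)}\|_\infty\leq 4Kth_j^\alpha$ and $\|f_j^{(m)}\|_\infty\leq Kth_j^{\alpha-1}$. Therefore
\[
|f_\theta^{(k)}(x)-f_\theta^{(k)}(x')|\leq 8Kt\sum_j\min\{h_j^\alpha,\,|x-x'|h_j^{\alpha-1}\}\leq C_\alpha Kt\,|x-x'|^\alpha .
\]

{\it Part (b).} We first show that for every interval $J$,
\begin{equation}
\label{eq:carleson}
\sum_{\psi:\,I_\psi\subseteq J}h_\psi\leq\Lambda|J|,\qquad\text{where }\Lambda=K(2+\log_2n).
\end{equation}
Each level contributes at most $K|J|$, and at most $1+\log_2n$ levels have $|J|/n<h_j\leq|J|$. All finer levels together contribute at most $|J|$, as there are fewer than $n$ wavelets. This proves \eqref{eq:carleson}.

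For $\phi\in L_p$, let $\bar\phi_\psi$ be the average of $|\phi|$ over $I_\psi$, and let $\phi^*$ be the uncentered maximal function. If $\bar\phi_\psi>t$, then the interior of $I_\psi$ lies in a component of $\{\phi^*>t\}$. Apply \eqref{eq:carleson} to the closures of these components, integrate over $t$, and use the Hardy-Littlewood inequality. This gives
\begin{equation}
\label{eq:embed}
\Big(\sum_\psi h_\psi\bar\phi_\psi^{\,p}\Big)^{1/p}\leq C_p\Lambda^{1/p}\|\phi\|_{L_p}.
\end{equation}
Let $t_p$ be the $\ell_p$ norm of $(\omega_\psi h_\psi^{1/p-1}c_\psi)_\psi$. If $f$ interpolates $\theta$ and $\phi=f^{(m)}$, then \eqref{eq:key} gives $\omega_\psi|c_\psi|\leq 4Kh_\psi\bar\phi_\psi$. So $t_p\leq C_pK\Lambda^{1/p}\sob{\theta}{p}$. Conversely, let $p'$ be the conjugate exponent. For any $\phi\in L_{p'}$, H\"older's inequality and \eqref{eq:embed} give
\[
\Big|\int\phi f_\theta^{(m)}\Big|\leq 4\sum_\psi\omega_\psi|c_\psi|\bar\phi_\psi\leq C_p\Lambda^{1/p'}t_p\|\phi\|_{L_{p'}} .
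\]
Hence $\sob{\theta}{p}\leq C_p\Lambda^{1/p'}t_p$, and the distortion is at most $C_pK\Lambda$.

{\it Part (c).} For the left inequality, sum $\omega_\psi|c_\psi|\leq K\int_{I_\psi}|f^{(m)}|$ over one level and use Theorem \ref{thm:main}(b). The right inequality follows from $\|\psi^{(m)}\|_{L_1}\leq 4\omega_\psi$.

\subsection{Proof of Theorem \ref{thm:lower} (lower bounds)}

All functions in this proof are considered on $[0,1]$.

{\it Part (a).} For an integer $s$, let $\rho=\lceil C_1s^{2m}\rceil$, where $C_1\geq 16$ is large enough in terms of $k$. Take the largest $s$ with $\rho^s\leq n$, so that $s\geq c\log n/\log\log n$, and put $\delta=1/s$. For $i=1,\ldots s$, place a cluster of $n_i$ inputs in $[(i-1)\delta,(i-1)\delta+1/n]$. Here $n_i=\rho^{s-i}$ for $i\geq 2$, and the first cluster takes all remaining inputs. Then
\begin{equation}
\label{eq:tail}
\sum_{l>i}n_l\leq 2n_i/\rho .
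\end{equation}

Let $\theta$ be the evaluation of $x^m$, so that $\hol{\theta}{\beta}\leq C$. Comparing its $k$th divided differences over the first $m$ and the last $m$ clusters shows that $\hol{\theta}{\alpha}\geq c$. By \eqref{eq:diag}, some basis vector $u$, with weights $a_\alpha$ and $a_\beta$ for the two seminorms, has $a_\alpha|\ip{\theta}{u}|\geq c/\Delta$ and $a_\beta|\ip{\theta}{u}|\leq C$. So $a_\alpha>0$ and $a_\beta\leq C\Delta a_\alpha$. The first of these implies that $u$ is orthogonal to $\cP$, and hence $0<\hol{u}{\beta}\leq\Delta a_\beta$.

Let $v$ be an interpolant of $u/\hol{u}{\beta}$ with $[v^{(k)}]_\beta\leq 2$. For every $f$,
\begin{equation}
\label{eq:test}
\frac{|\ip{f}{v}|}{\|v\|_2^2}=\hol{u}{\beta}\,|\ip{f}{u}|\leq\frac{\Delta a_\beta}{a_\alpha}[f^{(k)}]_\alpha\leq C\Delta^2[f^{(k)}]_\alpha .
\end{equation}
We will find $f$ for which the left side is at least $1/2$ and $[f^{(k)}]_\alpha\leq C\delta^{\beta-\alpha}$. This gives $\Delta^2\geq cs^{\beta-\alpha}$, as claimed.

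Call a cluster {\it quiet} if the mean of $v^2$ over it is at most $\delta^{2(k+\beta)}$. The first $m$ clusters are quiet. To see this, let $q\in\cP$ interpolate $v$ at one point in each of them. By Rolle's theorem, $v-q$ and its first $k$ derivatives each have a zero, so all are at most 2 in absolute value. In particular $|v-q|\leq 2/n$ on the first $m$ clusters. As $v$ is orthogonal to $\cP$, \eqref{eq:tail} gives
\[
\|v\|_2^2\leq\|v-q\|_2^2\leq\frac4n+4\sum_{l>m}n_l\leq\frac{16n_m}{\rho}\leq n_m\delta^{2m},
\]
which proves the assertion.

Let $i\geq m$ be the largest index such that clusters $1,\ldots i$ are all quiet. Each of them has a point where $|v|\leq\delta^{k+\beta}$. Any $x\leq(i+1)\delta$ is within $C\delta$ of $m$ such points, spaced at least $\delta/2$ apart. The Taylor polynomial of $v$ at $x$ is at most $C\delta^{k+\beta}$ in absolute value at these points. Therefore
\begin{equation}
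\label{eq:flat}
|v^{(l)}(x)|\leq C\delta^{k+\beta-l}\quad\text{for }x\leq(i+1)\delta,\ \ l=0,\ldots k .
\end{equation}
By Taylor's theorem at zero, we also have $|v|\leq C$ everywhere.

Take $f=v\chi$, where $0\leq\chi\leq 1$ is a smooth cutoff with $\|\chi\|_{m,\delta}\leq C$, equal to one for $x\leq(i+1/2)\delta$ and zero for $x\geq(i+1)\delta$. By \eqref{eq:flat} and Leibniz's rule, $\|f^{(k)}\|_\infty\leq C\delta^\beta$ and $[f^{(k)}]_\beta\leq C$. Hence $[f^{(k)}]_\alpha\leq C\delta^{\beta-\alpha}$.

If $i=s$, then $f=v$. Otherwise, cluster $i+1$ contributes more than $n_{i+1}\delta^{2m}$ to $\|v\|_2^2$. All later clusters together contribute at most $Cn_{i+1}/\rho$, which is less than this when $C_1$ is large. Since $\chi=1$ on clusters $1,\ldots i+1$, we get $\ip{f}{v}\geq\|v\|_2^2/2$ in either case.

{\it Part (b).} In the first diagonalization, the basis vectors of weight zero span $\cP$. So the least squares projection onto $\cP$ is a coordinate projection. By the second diagonalization, it increases $|\cdot|_{C^{k-1,\alpha}}$ by a factor of at most $\Delta$.

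Let $\delta=C_2n^{-1/(2k)}\leq 1/4$. Place $n-m$ inputs evenly in $[0,\delta]$, and $m$ inputs evenly in $[1/2,1]$. Let $f(x)=x^k\chi(x/\delta)$, where $0\leq\chi\leq1$ is smooth, equal to one on $[0,1]$ and zero beyond 2. Then $[f^{(k-1)}]_\alpha\leq C\delta^{1-\alpha}$. The projection $q$ of $f$ satisfies $\|q-x^k\|_2\leq\|f-x^k\|_2\leq\sqrt m$.

A monic polynomial of degree $k$ has norm at least $c\sqrt n\,\delta^k$ over the first group of inputs. So, for large $C_2$, the coefficient of $x^k$ in $q$ is at least $1/2$. This coefficient is the divided difference of $q$ over the second group, which forces $|q|_{C^{k-1,\alpha}}\geq c$. Hence $\Delta\geq c\delta^{\alpha-1}$.

\subsection{Proof of Theorem \ref{thm:thresh} (thresholding)}

We use two known results. The first is the oracle inequality of \citet{dj94}: for $z\sim N(\mu,\sigma^2)$, soft thresholding at $\sigma\sqrt{2\log n}$ has risk at most $(2\log n+1)(\sigma^2/n+\min\{\mu^2,\sigma^2\})$. Writing $c_\psi=\ip{\theta}{\psi}$, it gives
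\[
\E\|\hat\theta-\theta\|_2^2\leq m\sigma^2+(2\log n+1)\Big(\sigma^2+\sum_\psi\min\{c_\psi^2,\sigma^2\}\Big).
\]
The second is from \citet{dlm}: if $\Theta$ contains a rectangle $\{\sum_iz_iu_i:|z_i|\leq t_i\}$ with orthonormal $u_i$, then $R^*(\Theta)\geq c\sum_i\min\{t_i^2,\sigma^2\}$. Since $\cP\subseteq\Theta$, we have $R^*(\Theta)\geq c\sigma^2$. It remains to bound the sum in the display for $\theta\in\Theta$.

In the cases of Theorem \ref{thm:norms}(a) and (b), with distortion $\Delta$, the set $\Theta$ contains the rectangle with $t_\psi=|c_\psi|/\Delta$. So the sum is at most $C\Delta^2R^*(\Theta)$.

For $p=1$, \eqref{eq:sandwich} shows that $\Theta$ contains the rectangle with $t_\psi=|c_\psi|/(4K^2)$ over any single level. So each level contributes at most $CK^4R^*(\Theta)$. We show that only $C\log n$ levels need this bound.

First, if $h_\psi^k\leq\sigma/(nr)$, then subtracting a Taylor polynomial and using the Cauchy-Schwarz inequality gives $|c_\psi|\leq C\sqrt n\,h_\psi^kr\leq C\sigma/\sqrt n$. All such wavelets together contribute at most $C\sigma^2$.

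Second, let $j$ be the last level with $h_j^k\geq C_3n\sigma/r$, if there is one. Center disjoint smooth bumps of height $\sigma$ and width $h_j$ at the points of the set $X_j$ from Section \ref{app:main}. Each has seminorm at most $C\sigma h_j^{-k}$, which is at most $r/n$ for large $C_3$. These bumps span a rectangle in $\Theta$, so $R^*(\Theta)\geq c\sigma^2|X_j|$. The number of wavelets of level less than $j$ is at most $\dim\cV_j\leq C|X_j|$, so together they contribute at most $CR^*(\Theta)$.

Apart from level $j$, the remaining levels have scales with $\sigma/(nr)<h^k<C_3n\sigma/r$, and there are at most $C\log n$ of these. This proves the risk bound.

Lastly, with probability at least $1-(\pi\log n)^{-1/2}$, all noise coefficients are at most $\sigma\sqrt{2\log n}$ in absolute value. On this event $|\ip{\hat\theta}{\psi}|\leq|c_\psi|$ for every $\psi$, and \eqref{eq:diag} gives $|\hat\theta|\leq\Delta|\theta|$ for each seminorm in Theorem \ref{thm:norms}(a) and (b).

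\end{document}
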